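# Stochastic Continuation With a Moving Front Attains the Information-Theoretic Limit for Banded Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stochastic continuation (SC) is Metropolis annealing on a gradually deformed energy. Its convergence theory concerns a fixed state space and gives no running time as the number $n$ of voxels grows. We show that, for Gaussian measurement matrices with a band structure and as $n\to\infty$, SC attains the information-theoretic sampling limit in $O(n)$ single-site updates. The continuation sweeps a front across the volume. We prove that its energies have a continuous path of local minima, each in a large strongly convex basin, that starts at the minimum of a convex energy. Consequently, every object with gray levels in $[0,1]$ and at most $\rho n$ constant pieces is reconstructed stably, to any prescribed accuracy and with high probability, at any sampling rate above $\rho$. No method can do so below $\rho$. For a fixed finite set of gray levels and sufficiently fast vanishing noise, the exact global minimum of the Potts energy is found in $O(n\ln n)$ updates at any positive sampling rate. Line-integral projections are not covered.**

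***Index Terms*—Compressed sensing, continuation methods, Potts model, simulated annealing, spatial coupling.**

## I. INTRODUCTION

We wish to recover a volume $x^0\in[0,1]^V$, defined on a cubic lattice $V$ of $n$ voxels, from $m$ linear measurements

$$d=Hx^0+\eta. \tag{1}$$

The entries of $\eta$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma$ is known. A *piece* of $x^0$ is a maximal set of voxels that is connected for the 26-neighbor system and on which $x^0$ is constant. A classical way to favor volumes with few pieces is to minimize

$$U(x)=\lambda\Phi(x)+\sigma^{-2}|Hx-d|^2,\qquad \Phi(x)=\sum_{\{v,v'\}}\phi\Big(\frac{x_v-x_{v'}}{|v-v'|}\Big), \tag{2}$$

where the sum is over neighboring voxels. The choice $\phi(t)=\mathbb 1_{\{t\ne0\}}$ gives the Potts energy.

Robini, Lachal, and Magnin [1] minimize (2) by stochastic continuation (SC). This is a single-site Metropolis chain whose energy moves from a convex relaxation to the target, as in graduated nonconvexity [2]. On a fixed state space, SC has the convergence exponent of simulated annealing [1], [3]. That exponent depends only on the target energy, so it does not show what the continuation achieves. Complexity bounds for graduated optimization [4] *assume* that each relaxed minimum lies in a strongly convex basin of the next energy. Two questions therefore remain. Can a continuation provably lead a local search to the right volume in a number of steps proportional to $n$? If so, how many measurements does it need?

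The benchmark for the second question is the information dimension of the signal [5]. Using spatial coupling, an idea from coding theory [6], Krzakala *et al.* [7] predicted that approximate message passing reaches this limit on banded Gaussian matrices. Donoho, Javanmard, and Montanari [8] proved it for signals with a known gray-level histogram. Message passing carries auxiliary variables and is not a descent method, and $\ell^1$ minimization is observed to gain nothing from the band structure [9]. Jalali and Poor [10] reach the limit for mixing processes by global minimization of a nonconvex cost, without a polynomial running time. The closest result on energy landscapes is due to Celentano, Fan, Lin, and Mei [11]. For identically distributed matrix entries, they show that the Thouless–Anderson–Palmer free energy is strongly convex near the point found by message passing.

Our first contribution is a continuation whose parameter varies in space. Ahead of a moving front, the data are masked by artificial noise and the energy is convex. Behind it, the data are almost clean and the penalty has its final form. For banded Gaussian matrices and objects with known local statistics, we prove that this turns the discontinuous transition between failure and success into a continuous path of stable local minima. SC follows the path in a bounded number of sweeps and attains the limit of [8] (Theorems 1–3). The chain has no memory other than the current volume. To our knowledge, no annealing or continuation method was previously known to attain this limit on these matrices in polynomial time.

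Our second contribution concerns piecewise constant objects with unknown statistics, measured by the same matrices with their blocks of voxels in random order. Asymptotically, one measurement per piece suffices, whatever the shapes of the pieces (Theorem 4). For finitely many gray levels and $\sigma^2(\lambda+\ln n)\to0$, the Potts energy is minimized exactly at any positive sampling rate (Theorem 5).

Section II develops the general theory, and Section III applies it to reconstruction. Section IV shows that one measurement per piece is necessary and that no convex choice of $\phi$ achieves it. Proofs are in the appendices.

## II. CONTINUATION WITH A SPACE-DEPENDENT SCHEDULE

We write $|\cdot|$ for the Euclidean norm. For vectors of any length, we set $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$, so that $\|x-x^0\|^2$ is the mean square error. Gradients, Hessians, and operator norms are the usual ones. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

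### A. Banded Measurements

Divide $V$ into $N$ congruent blocks of $B$ voxels, with $B$ fixed, and write $x=(x_1,\dots,x_N)$ with $x_j\in\mathbb R^B$. Block $j$ has *position* $z_j=j/N$.

Fix $\delta,w>0$ and let $\Pi=(2w)^{-1}\mathbb 1_{[-w,w]}$. The rows of $H$ have positions $p_1,\dots,p_m\in[-w,1+w]$, and each subinterval $I$ contains $(\delta|I|+o(1))n$ of them. The entries of $H$ are independent centered Gaussian variables. Those linking row $i$ to block $j$ have variance

$$\Pi(p_i-z_j)/(\delta n). \tag{3}$$

The sampling rate $m/n$ tends to $(1+2w)\delta$, and $w$ may be arbitrarily small. This model is assumed throughout Sections II and III.

The object is independent of $H$ and $\eta$. We say that it has *block law* $\mu$ if, for each interval $I\subset[0,1]$ of positive length, the empirical distribution of $\{x_j^0: z_j\in I\}$ converges weakly to $\mu$, in probability.

### B. The Relaxed Energies

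Let $X\sim\mu$ and $Y=\gamma X+\sqrt\gamma Z$, where $Z$ is an independent standard Gaussian vector in $\mathbb R^B$. Put

$$F_\gamma(y)=\ln\int e^{\,y\cdot x-\gamma|x|^2/2}\,\mu(dx).$$

Then $\nabla F_\gamma(Y)=\mathbb E[X|Y]$ and $\nabla^2F_\gamma(Y)=\Sigma:=\operatorname{Cov}(X|Y)$. The minimum mean square error per voxel, $M(\gamma)=B^{-1}\mathbb E\operatorname{tr}\Sigma$, is $C^1$ and at most $\min\{1,1/\gamma\}$. We use the identities [14], [15]

$$I(X;Y)=\frac B2\int_0^\gamma M,\qquad M'(\gamma)=-B^{-1}\,\mathbb E\operatorname{tr}\Sigma^2. \tag{4}$$

For $\tau\in(0,1]$, let $G_\gamma(y)=F_\gamma(y)+\tau|y|^2/2$, and let $G_\gamma^*$ be its convex conjugate. Our block potential is

$$\psi_\gamma(x)=G_\gamma^*(x)-\gamma|x|^2/2 .$$

For $\tau=0$, this is the penalty that expresses the posterior mean as a penalized least-squares estimate [13]. It is convex for small $\gamma$, and in general nonconvex for large $\gamma$.

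With $e=\nabla G_\gamma(Y)-X$ and $D=\nabla^2G_\gamma(Y)$, define

$$\mathcal E(\gamma)=\frac{\mathbb E|e|^2}{B},\qquad \chi(\gamma)=\frac{\mathbb E\operatorname{tr}D}{B},\qquad R(\gamma)=\frac{\max\{\mathbb E\operatorname{tr}D^2,\ \mathbb E\,e\cdot De\}}{B}.$$

By (4), uniformly for bounded $\gamma$,

$$\mathcal E\to M,\qquad \chi\to M,\qquad R\to|M'|\qquad\text{as }\tau\to0. \tag{5}$$

A *schedule* is a positive Lipschitz function $s_t(p)$ on $[0,1]\times[-w,1+w]$. It determines $\gamma_t=\Pi*(1/s_t)$ on $[0,1]$. In convolutions, functions defined on $[0,1]$ are extended by zero. The schedule is *stable* if there is a continuous positive function $\ell_t(z)$ on $[0,1]^2$ such that, for all $t$,

$$s_t>\sigma^2+\delta^{-1}\,\Pi*M(\gamma_t)\quad\text{on }[-w,1+w], \tag{6}$$

$$\ell_t>\delta^{-1}\,\Pi*\Big(s_t^{-2}\;\Pi*\big(|M'(\gamma_t)|\,\ell_t\big)\Big)\quad\text{on }[0,1]. \tag{7}$$

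Given a stable schedule, put

$$b_t=\delta^{-1}\Pi*\chi(\gamma_t),\qquad \omega_t^2=s_t-\sigma^2-\delta^{-1}\Pi*\mathcal E(\gamma_t).$$

By (5) and (6), $s_t-b_t$ and $\omega_t^2$ are positive for small $\tau$. Draw a standard Gaussian vector $\xi\in\mathbb R^m$ once, and define

$$U_t(x)=\sum_{i=1}^m\frac{\big((Hx)_i-d_i-\omega_t(p_i)\xi_i\big)^2}{2\big(s_t(p_i)-b_t(p_i)\big)}+\sum_{j=1}^N\psi_{\gamma_t(z_j)}(x_j). \tag{8}$$

The next theorem, proved in Appendix I, describes the landscape of these energies.

*Theorem 1:* Assume that $x^0$ has block law $\mu$, that the schedule is stable, and that $\tau$ is small enough. There are constants $\kappa,r_0,L>0$ such that, for each $\varepsilon>0$ and some $Q=Q(\varepsilon)$, the following holds w.h.p. There is a path $(\hat x_t)_{t\in[0,1]}$ such that, for all $t$ and $t'$:

1. $\|\nabla^2U_t\|\le L$ everywhere, and $\|\hat x_t-\hat x_{t'}\|\le L|t-t'|$;
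2. $\nabla^2U_t(x)\succeq\kappa I$ whenever $\|x-\hat x_t\|\le r_0$;
3. $\nabla U_t(\hat x_t)=0$, and $\hat x_t$ is within $\|\cdot\|$-distance $\varepsilon$ of $[-Q,Q]^V$;
4. $\big|\,\|\hat x_t-x^0\|^2-\int_0^1\mathcal E(\gamma_t(z))\,dz\,\big|\le\varepsilon$.

### C. Stochastic Continuation

We use the single-site dynamics of [1, Eqs. (10) and (19)] on $\Lambda^V$, where $\Lambda$ is a finite regular grid. An *update* chooses a voxel and a new value in $\Lambda$ uniformly at random. It accepts the change with probability $e^{-\beta\Delta^+}$, where $\Delta$ is the change in energy.

Given an integer $J$, the SC algorithm makes $Jn$ updates with each of $U_0,U_{1/J},\dots,U_1$ in turn. The following result is proved in Appendix II.

*Theorem 2:* Given $\kappa,r_0,L,\varepsilon>0$, there is $\varepsilon_0>0$ with the following property. For each $Q\geq1$, there are $\Lambda$, $J$, and $\beta_0$, independent of $n$, for which the conclusion below holds.

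Let $(U_t)$ be any family of $C^2$ energies and $(\hat x_t)$ any path satisfying statements 1 and 2 of Theorem 1. Suppose that $\|\nabla U_t(\hat x_t)\|\le\varepsilon_0$, that $\hat x_t$ is within $\varepsilon_0$ of $[-Q,Q]^V$, and that $\nabla^2U_0\succeq\kappa I$ everywhere. Then, from any initial state and for any sequence of inverse temperatures in $[\beta_0,\infty]$, SC ends within $\varepsilon$ of $\hat x_1$ with probability $1-O(1/n)$.

## III. APPLICATION TO 3-D RECONSTRUCTION

### A. Selection of the Schedule

For a schedule that is constant in space, (7) amounts, up to boundary effects, to $\gamma^2|M'(\gamma)|<\delta$. When measurements are scarce, this fails at intermediate values of $\gamma$, which every continuation must cross. A front confines those values to a narrow zone, where the adjacent regions stabilize them.

The accuracy behind the front is governed by the potential

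$$\mathcal F_\sigma(\gamma)=\int_0^\gamma M+\delta(\sigma^2\gamma-\ln\gamma),\qquad\gamma>0.$$

*Proposition 1:* Let $\bar\sigma>\sigma\ge0$, and let $\bar\gamma$ be a global minimizer of $\mathcal F_{\bar\sigma}$. For every $w>0$, there is a stable schedule with $\gamma_0\le1/(2B+2)$ and $\gamma_1\ge\bar\gamma$ on $[0,1]$. It is obtained by translating a fixed increasing profile.

The proof is in Appendix III. The existence of the profile rests on the shift argument for spatially coupled recursions [8], [16]. Its stability follows by differentiating the profile equation.

Define

$$M_*(\sigma)=\inf\{M(\bar\gamma):\ \bar\gamma\text{ minimizes }\mathcal F_{\bar\sigma}\text{ for some }\bar\sigma>\sigma\}.$$

*Theorem 3:* Assume that $x^0$ has block law $\mu$, and let $\sigma\ge0$ and $\varepsilon>0$. There is an SC algorithm with energies (8), depending only on $(\mu,\delta,w,\sigma,\varepsilon)$, that makes $O(n)$ updates and whose output $x$ satisfies w.h.p.

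$$\|x-x^0\|^2\le M_*(\sigma)+\varepsilon .$$

Moreover, there is $\varepsilon_\mu>0$, depending on the same parameters, such that this remains true if $d$ is perturbed by any vector of $\|\cdot\|$-norm at most $\varepsilon_\mu$. The perturbation may depend on $H$.

*Proof:* Choose $\bar\gamma$ with $M(\bar\gamma)<M_*(\sigma)+\varepsilon/4$ and take the schedule of Proposition 1. By (5), we may choose $\tau$ so that $\int\mathcal E(\gamma_1)<M_*(\sigma)+\varepsilon/2$. Since $\nabla^2G_\gamma\preceq(B+1)I$, we have $\nabla^2U_0\succeq I/(2B+2)$ everywhere. Now apply Theorems 1 and 2 with sufficiently small tolerances.

A perturbation $\Delta d$ leaves the Hessians unchanged. It changes the gradients by $O(\|\Delta d\|)$, because $\|H\|$ is bounded w.h.p. Hence Theorem 2 still applies to the same path. ∎

*Remarks:*

1. Let $\sigma>0$, and let $\gamma_*$ be the smallest global minimizer of $\mathcal F_\sigma$. As $\bar\sigma\downarrow\sigma$, the minimizers of $\mathcal F_{\bar\sigma}$ accumulate at minimizers of $\mathcal F_\sigma$. Thus $M_*(\sigma)\le M(\gamma_*)$. For independent voxels with law $\mu$ and a unique minimizer, $M(\gamma_*)$ is the asymptotic error of the Bayes estimator for a full Gaussian matrix with $\delta n$ rows [17], [18].
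2. Let $d(\mu)=\limsup_{\gamma\to\infty}(\ln\gamma)^{-1}\int_0^\gamma M$. For $B=1$, this is the upper information dimension [19]. If $\delta>d(\mu)$, then $\inf\mathcal F_0=-\infty$. The minimizers $\bar\gamma$ therefore tend to infinity as $\bar\sigma\to0$, and $M_*(0)=0$. This is the threshold of [8].

### B. Objects With Few Pieces

We now remove all statistical assumptions on the object. The blocks are numbered in a uniformly random order, which is part of the measurement design. We run a bounded number of continuations and choose among their outputs by cross-validation [20]. Specifically, we set aside every $\lceil\sqrt n\rceil$th row in order of position, and keep the output with the smallest residual on those rows.

*Theorem 4:* Let $0<\rho<\delta$ and $w>0$. Take cubic blocks with $\rho+6B^{-1/3}<\delta$, numbered at random. There is a constant $C=C(\rho,\delta,B)$ with the following property.

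For each $\sigma\ge0$ and $\varepsilon>0$, there is a finite list of SC algorithms, independent of $n$ and of the object, each making $O(n)$ updates. For every $x^0\in[0,1]^V$ with at most $\rho n$ pieces, the selected output satisfies w.h.p.

$$\|x-x^0\|^2\le C\sigma^2+\varepsilon .$$

The proof is in Appendix IV. Since $\delta-\rho$ and $w$ are arbitrary, every sampling rate above $\rho$ is achieved. Neither the areas of the interfaces nor the contrasts between pieces enter the statement.

### C. Exact Minimization of the Potts Energy

*Theorem 5:* Fix a finite set $\Lambda_0\subset[0,1]$ and any $\delta,w>0$. Take $B=1$, with the voxels numbered at random. Let $U$ be the Potts energy (2) on $\Lambda_0^V$, where $\sigma>0$ and $\lambda\ge0$ depend on $n$ and satisfy $\sigma^2(\lambda+\ln n)\to0$. For every $x^0\in\Lambda_0^V$, the following statements hold w.h.p.

1. The object $x^0$ is the unique global minimum of $U$.
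2. It is found by running a fixed finite list of SC algorithms with $O(n)$ updates each, rounding the selected output to $\Lambda_0$, and making $O(n\ln n)$ zero-temperature updates with $U$.

The proof is in Appendix V. The rule of [1, Prop. 6] gives $\lambda=O(\ln n)$, so it is covered whenever $\sigma^2\ln n\to0$. In this regime the minimum is identified by the data and the finiteness of $\Lambda_0$, and $\lambda=0$ is allowed.

## IV. LOWER BOUNDS

The two statements below concern noiseless data and arbitrary matrices. They are proved in Appendix VI.

*Proposition 2:* Let $m\le\delta' n$ with $\delta'<\rho<1$. There is $\varepsilon>0$ such that, for any random $m\times n$ matrix and any estimator, some object with at most $\rho n$ pieces is reconstructed with error greater than $\varepsilon$ w.h.p.

Thus the threshold in Theorem 4 is sharp. The next statement, a relative of the hypercube threshold in [21], shows that the convex end of the continuation in [1] cannot approach it.

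*Proposition 3:* Let the side of $V$ be a multiple of four. There is a family of $2^{n/16}$ binary objects, each with at most $n^{1/3}$ pieces, with the following property. Let $\phi$ be even and convex, and let $H$ be any matrix with $m\le\delta'n$ rows, where $\delta'<1/32$. Then only an exponentially small fraction of these objects $x^0$ uniquely minimize $\Phi$ on $\{x\in[0,1]^V:Hx=Hx^0\}$.

## V. CONCLUSION

For banded Gaussian measurements, a continuation that varies in space lets single-site Metropolis dynamics attain the optimal sampling rate in a bounded number of sweeps. The underlying result is a property of the energies themselves: a path of strongly convex basins joins a convex problem to the desired estimate.

The results have three limitations. They do not cover the line-integral operators or the pairwise relaxations used in [1]. The constants are not explicit and may be large. Finally, we prove no lower bound on the running time of standard simulated annealing.

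## APPENDIX I: PROOF OF THEOREM 1

We construct approximate critical points by a message-passing iteration initialized with knowledge of $x^0$. This iteration is only a device of the proof. We then apply a Gaussian comparison inequality conditionally on the iterates, following the method of [11], [12].

Below, $o(1)$ denotes convergence to zero in probability, in the norm $\|\cdot\|$ for vectors. Constants $C$ do not depend on $n$, on $t$, on the mesh $h$, or on the iteration number $k$.

### A. Reduction to a Block Matrix

The derivatives of $\nabla F_\gamma(y)$ in $(y,\gamma)$ are cumulants of bounded variables, and $\tau I\preceq\nabla^2G_\gamma\preceq(B+1)I$. Hence $\nabla G_\gamma^*$, $\nabla^2G_\gamma^*$, and $(\nabla^2G_\gamma^*)^{-1}$ are Lipschitz in $(x,\gamma)$. Also, $\|H\|\le C$ w.h.p. It follows that $\nabla^2U_t(x)$ is bounded and $C$-Lipschitz in $t$, and that $\nabla U_t(x)$ is $C(1+\|x\|)$-Lipschitz in $t$.

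Partition $[0,1]$ and $[-w,1+w]$ into intervals with lengths in $[h/2,h]$. Column cell $c$ has midpoint $z_c$ and length $\nu_c$. Row cell $a$ has midpoint $p_a$ and length $\alpha_a/\delta$. Subscripts $a$ and $c$ on vectors denote restrictions to cells. Set

$$W_{ac}=\Pi(p_a-z_c)/\delta,\qquad s_a=s_t(p_a),\qquad \gamma_c=\sum_a\alpha_aW_{ac}/s_a,$$

$$b_a=\sum_cW_{ac}\nu_c\chi(\gamma_c),\qquad \omega_a^2=s_a-\sigma^2-\sum_cW_{ac}\nu_c\mathcal E(\gamma_c). \tag{9}$$

The quantities $s,\gamma,b,\omega$ differ from their continuous versions by $O(h)$.

Build $H^h$ from the same standard Gaussian variables as $H$, but with variances $W_{ac}/n$. The matrix $H-H^h$ has a bounded number of nonzero blocks in each row cell and each column cell. Each such block has dimensions $O(hn)$ and entry variances $O(1/n)$. Therefore $\|H-H^h\|\le C\sqrt h$ w.h.p.

Let $U_t^h$ be the energy (8) formed with the discrete parameters, the matrix $H^h$, and the data $H^hx^0+\eta$. Then

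$$\|\nabla^2U_t^h-\nabla^2U_t\|\le C\sqrt h,\qquad \|\nabla U_t^h(x)-\nabla U_t(x)\|\le C\sqrt h\,(1+\|x\|). \tag{10}$$

Define

$$K_{cc'}=\sum_a\alpha_aW_{ac}W_{ac'}/s_a^2,\qquad A_c=\nu_cR(\gamma_c),\qquad A=\operatorname{diag}(A_c),\qquad \ell_c=\ell_t(z_c).$$

Note that $0\le K_{cc'}\le C$. By (5), (7), and compactness, for small $\tau$ there is $\theta<1$ such that

$$KA\ell\le\theta\ell\quad\text{entrywise} \tag{11}$$

for all $t$ and all small $h$. Thus $KA$ is a $\theta$-contraction for the norm $\max_c|\Delta_c|/\ell_c$. The symmetric matrix $A^{1/2}KA^{1/2}$ is similar to $KA$, so its operator norm is at most $\theta$.

Until Part E, we fix $h$ and write $H$ and $U$ for $H^h$ and $U_t^h$.

### B. Conditioning

We use the conditioning technique of [22], [23] in the following form.

*Lemma 1:* Let $\mathsf A$ have dimensions proportional to $n$ and independent $\mathcal N(0,1/n)$ entries. Suppose that a bounded number of products $\mathsf Av$ and $\mathsf A^{\mathsf T}u$ are queried adaptively. Let $(v^l)$ and $(u^l)$ be obtained by successively orthonormalizing the queries for $\langle\cdot,\cdot\rangle$, adding an arbitrary new direction when a query supplies none.

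Then there are standard Gaussian vectors $\bar g^l$ and $g^l$, each independent of everything preceding its query, such that

$$\mathsf A=T+S^{\mathsf T}+P_u\tilde{\mathsf A}P_v+o(1)$$

in operator norm. Here $Tv=\sum_l\langle v^l,v\rangle\bar g^l$ and $Su=\sum_l\langle u^l,u\rangle g^l$. The matrices $P_u$ and $P_v$ project onto the orthogonal complements of the query spaces, and $\tilde{\mathsf A}$ is a copy of $\mathsf A$ independent of all these objects.

*Proof:* At each step, the compression of $\mathsf A$ to the current orthogonal complements is conditionally a fresh Gaussian matrix. Hence the component of $\mathsf Av^l$ orthogonal to the earlier $u^i$ is the projection of a fresh standard Gaussian vector $\bar g^l$. This projection differs from $\bar g^l$ by $o(1)$. Define $g^i$ in the same way from $\mathsf A^{\mathsf T}u^i$.

If $u^i$ precedes $v^l$, then $\langle u^i,\mathsf Av^l\rangle=\langle g^i,v^l\rangle$. If it follows $v^l$, then $\langle g^i,v^l\rangle=o(1)$. Therefore $\mathsf Av^l=(T+S^{\mathsf T})v^l+o(1)$. Symmetrically, $\mathsf A^{\mathsf T}u^l=(T^{\mathsf T}+S)u^l+o(1)$. Finally, $P_u(T+S^{\mathsf T})P_v=0$. ∎

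The proof applies jointly to the independent matrices $\mathsf A_{ac}$ defined by $H_{ac}=\sqrt{W_{ac}}\,\mathsf A_{ac}$. From now on, $T$ and $S$ denote the block operators with blocks $\sqrt{W_{ac}}\,T_{ac}$ and $\sqrt{W_{ac}}\,S_{ac}$.

On each cell, the empirical law of the finitely many independent Gaussian vectors, together with $x^0$ on column cells, converges to the product law, with all moments. Averages of continuous functions of polynomial growth then converge uniformly over compact sets of parameters. We may therefore evaluate averages involving linear combinations of these vectors as if their bounded random coefficients were deterministic. We call this the *uniform law*.

### C. Approximate Critical Points

For each $t$ in a finite grid of mesh $\iota$, take a standard Gaussian vector $\zeta$, set $y^0=\gamma x^0+\sqrt\gamma\,\zeta$ and $r^{-1}=0$, and perform a bounded number of iterations

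$$x^{(k)}=\nabla G_\gamma(y^k),\qquad e^k=x^{(k)}-x^0,$$

$$r^k=\eta+\omega\xi-He^k+(b/s)\,r^{k-1},\qquad y^{k+1}=\gamma x^{(k)}+H^{\mathsf T}(r^k/s).$$

Apply Lemma 1 to all these products together. We claim that

$$r^k=\eta+\omega\xi-Te^k+o(1),\qquad y^{k+1}=\gamma x^0+S(r^k/s)+o(1), \tag{12}$$

and that the Gaussian part of each $y^k$ has variance $\gamma_c+o(1)$ on cell $c$.

Suppose that $y^k$ has the stated form, or that $k=0$. The uniform law gives $\|e_c^k\|^2=\nu_c\mathcal E(\gamma_c)+o(1)$. Gaussian integration by parts gives

$$\langle g_{ac}^l,e_c^k\rangle=\nu_c\chi(\gamma_c)\sqrt{W_{ac}}\,\langle u_{ac}^l,r_a^{k-1}/s_a\rangle+o(1).$$

Thus $S^{\mathsf T}e^k=(b/s)r^{k-1}+o(1)$, which proves the first relation in (12). By (9), it follows that $\|r_a^k\|^2=\alpha_as_a+o(1)$. It also follows that

$$\langle\bar g_{ac}^l,r_a^k\rangle=-\alpha_a\sqrt{W_{ac}}\,\langle v_{ac}^l,e_c^k\rangle+o(1).$$

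Hence $T^{\mathsf T}(r^k/s)=-\gamma e^k+o(1)$, which proves the second relation. The variance of $S(r^k/s)$ on cell $c$ is $\sum_aW_{ac}\|r_a^k\|^2/s_a^2=\gamma_c+o(1)$. This completes the induction.

Now take two iterates $y,y'$ for the same $t$. Put $\Delta_c=\|y_c-y_c'\|^2/\nu_c$, and define $\Delta^+$ likewise for their successors. Up to $o(1)$,

$$\Delta_c^+=\sum_a\frac{W_{ac}}{s_a^2}\|r_a-r_a'\|^2,\qquad \|r_a-r_a'\|^2=\alpha_a\sum_cW_{ac}\|e_c-e_c'\|^2,\qquad \|e_c-e_c'\|^2\le A_c\Delta_c .$$

The equalities follow from (12). The inequality follows by applying, conditionally on $X$,

$$\mathbb E|f(Z)-f(Z')|^2\le2(1-q)\,\mathbb E|\nabla f(Z)|_{\rm F}^2,$$

where $Z,Z'$ are standard Gaussian vectors with cross-covariance $qI$ and $|\cdot|_{\rm F}$ is the Frobenius norm. In the Hermite expansion, this bound is $1-q^j\le j(1-q)$.

If the two iterates belong to adjacent grid times, the parameters differ by $O(\iota)$. The same calculation then gives

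$$\Delta^+\le KA\Delta+C\iota+o(1),$$

where the term $C\iota$ is absent for equal times. By (11), the differences $y^{k+1}-y^k$, $e^k-e^{k-1}$, and $r^k-r^{k-1}$ have norm at most $C\theta^{k/2}+o(1)$. The $k$th iterates at adjacent times are within $C(\theta^k+\iota)^{1/2}+o(1)$ of each other.

Since $\nabla G^*_\gamma(x^{(k)})=y^k$, direct substitution gives

$$\nabla U(x^{(k)})=y^k-y^{k+1}-H^{\mathsf T}\frac{b\,(r^k-r^{k-1})}{s(s-b)}.$$

Its norm is at most $C\theta^{k/2}+o(1)$.

### D. Strong Convexity

Fix a small $r_0\le1$, and take $k$ so large that $\|e^k-e^{k-1}\|\le r_0$ w.h.p. Write

$$r=r^{k-1},\qquad y=\gamma x^0+S(r/s),\qquad \tilde x=\nabla G_\gamma(y),\qquad e=\tilde x-x^0,\qquad D=\nabla^2G_\gamma(y).$$

By (12), $\tilde x=x^{(k)}+o(1)$. For $\|x-\tilde x\|\le2r_0$, let $D'$ be the block diagonal matrix $(\nabla^2G_\gamma^*(x))^{-1}$. For $\|v\|=1$ and any constant $C$,

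$$\langle v,\nabla^2U(x)v\rangle\ge\max_{\|u\|\le C}\Big\{2\langle u,Hv\rangle-\langle u,(s-b)u\rangle+\langle v,(D'^{-1}-\gamma)v\rangle\Big\}. \tag{13}$$

We use Gordon's inequality [24] in the following form. Let $\mathsf X_{ij}$ and $\mathsf Y_{ij}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb E\mathsf X_{ij}\mathsf X_{i'j'}\ge\mathbb E\mathsf Y_{ij}\mathsf Y_{i'j'}$, with equality when $i=i'$. Then, for continuous deterministic $f$, the variable $\min_i\max_j(\mathsf X_{ij}+f_{ij})$ stochastically dominates $\min_i\max_j(\mathsf Y_{ij}+f_{ij})$.

Condition on everything except the matrices $\tilde{\mathsf A}_{ac}$, and take $i=(v,x)$ and $j=u$. In each block, let $\mathsf u=P_uu_a$ and $\mathsf v=P_vv_c$, and compare

$$\langle\mathsf u,\tilde{\mathsf A}_{ac}\mathsf v\rangle+n^{-1/2}\|\mathsf u\|\|\mathsf v\|Z_{ac}\qquad\text{with}\qquad \|\mathsf v\|\langle\bar g_{ac},\mathsf u\rangle+\|\mathsf u\|\langle g_{ac},\mathsf v\rangle,$$

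where $Z_{ac},\bar g_{ac},g_{ac}$ are fresh standard Gaussians. The difference of the covariances is

$$n^{-1}\big(\|\mathsf u\|\|\mathsf u'\|-\langle\mathsf u,\mathsf u'\rangle\big)\big(\|\mathsf v\|\|\mathsf v'\|-\langle\mathsf v,\mathsf v'\rangle\big)\ge0,$$

and it vanishes when $\mathsf v=\mathsf v'$. The hypothesis therefore holds for the sum over blocks. The terms in $Z_{ac}$ are negligible, as are the projections of the fresh vectors onto the query spaces.

It thus suffices to bound the right side of (13) from below, uniformly in $(v,x)$, after replacing $\langle u,Hv\rangle$ by $\langle u,\hat Tv\rangle+\langle\hat Su,v\rangle$, where

$$(\hat Tv)_a=\sum_c\sqrt{W_{ac}}\,\big(T_{ac}v_c+\|P_vv_c\|\bar g_{ac}\big),\qquad (\hat Su)_c=\sum_a\sqrt{W_{ac}}\,\big(S_{ac}u_a+\|P_uu_a\|g_{ac}\big).$$

In the rest of this part, we omit errors that are $o(1)$ uniformly in $(v,x)$ by the uniform law. Put

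$$q_a=\sum_cW_{ac}\|v_c\|^2,\qquad \pi_c=\langle v_c,e_c^{k-1}\rangle,\qquad \bar\pi_a=\sum_cW_{ac}\pi_c .$$

On cell $a$, the vector $\hat Tv$ has variance $q_a$. By (12), its covariance with $r$ is $-\bar\pi_a$. Choose

$$u_a=s_a^{-1}\big((\hat Tv)_a+\bar\pi_ar_a/s_a\big),\qquad \mathsf g=\hat Su .$$

Then $\|u\|\le C$, $\langle u_a,r_a\rangle=0$, and

$$\langle u_a,(\hat Tv)_a\rangle=s_a\|u_a\|^2=\alpha_a\big(q_a/s_a-\bar\pi_a^2/s_a^2\big).$$

Summing over $a$ yields

$$2\langle u,\hat Tv\rangle-\langle u,su\rangle=\langle v,\gamma v\rangle-\pi^{\mathsf T}K\pi. \tag{14}$$

On cell $c$, the vector $\mathsf g$ has variance $\sum_aW_{ac}\|u_a\|^2\le\sum_{c'}K_{cc'}\|v_{c'}\|^2$. Its covariance with $S(r/s)$ is $\sum_aW_{ac}\langle u_a,r_a\rangle/s_a=0$. In empirical averages, $\mathsf g$ is therefore independent of $(x^0,y)$. Consequently,

$$\langle\mathsf g,D\mathsf g\rangle=\langle u,bu\rangle,\qquad \langle(D\mathsf g)_c,e_c\rangle=0,\qquad \|(D\mathsf g)_c\|^2\le A_c\sum_{c'}K_{cc'}\|v_{c'}\|^2. \tag{15}$$

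The $j$th block of $D'-D$ has norm at most $C\min\{1,|x_j-\tilde x_j|\}$. The vectors $\mathsf g$ and $e$ have bounded empirical fourth moments. The Cauchy–Schwarz inequality therefore gives

$$\|(D'-D)\mathsf g\|+\|(D'-D)e\|\le C\sqrt{r_0}. \tag{16}$$

Let $\bar v=v+D'\mathsf g$ and $f_c=\langle\bar v_c,D'^{-1}\bar v_c\rangle^{1/2}$. By (14)–(16), the expression to be bounded is

$$2\langle\mathsf g,v\rangle+\langle\mathsf g,D\mathsf g\rangle+\langle v,D'^{-1}v\rangle-\pi^{\mathsf T}K\pi\ \ge\ \sum_cf_c^2-\pi^{\mathsf T}K\pi-C\sqrt{r_0}. \tag{17}$$

We first bound the negative term. By (15), (16), and the choice of $k$,

$$\sum_c|\pi_c-\langle\bar v_c,e_c\rangle|\le C\sqrt{r_0}.$$

Moreover, $|\langle\bar v_c,e_c\rangle|\le f_c\langle e_c,D'e_c\rangle^{1/2}$. The definition of $R$ and (16) give $\langle e_c,D'e_c\rangle\le A_c+\epsilon_c$, with $\epsilon_c\geq0$ and $\sum_c\epsilon_c\le C\sqrt{r_0}$. Hence $|\pi_c|\le\sqrt{A_c}f_c+\epsilon_c'$, with $\epsilon_c'\geq0$ and $\sum_c\epsilon_c'\le Cr_0^{1/4}$. Since $0\le K_{cc'}\le C$ and $\|A^{1/2}KA^{1/2}\|\le\theta$,

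$$\pi^{\mathsf T}K\pi\le\theta\sum_cf_c^2+Cr_0^{1/4}.$$

Next, let $\|v\|_\ell^2=\sum_c\ell_c\|v_c\|^2$. By (11), (15), and the symmetry of $K$, we have $\|D\mathsf g\|_\ell^2\le\theta\|v\|_\ell^2$. Thus

$$\|\bar v\|_\ell\ge(1-\sqrt\theta)\|v\|_\ell-C\sqrt{r_0}.$$

Finally, $\sum_cf_c^2\ge\|\bar v\|^2/(B+1)$, and the weights $\ell_c$ are bounded above and away from zero. For small $r_0$, the right side of (17) is therefore at least a positive constant, which we call $3\kappa$.

We conclude that, w.h.p., $\nabla^2U\succeq2\kappa I$ on the ball of radius $2r_0$ about $\tilde x$. Neither $\kappa$ nor $r_0$ depends on $h$, $\iota$, or $k$.

### E. End of the Proof

Given a small $\varepsilon'>0$, take $h$ and $\iota$ small and $k$ large. Let $\tilde x_j$ be the point constructed at grid time $t_j$. By (10) and Parts C and D, the following statements hold w.h.p. whenever $|t-t_j|\le\iota$:

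- $\|\nabla U_t(\tilde x_j)\|\le\kappa\varepsilon'$;
- $\nabla^2U_t\succeq\kappa I$ within $2r_0$ of $\tilde x_j$;
- $\|\tilde x_j-\tilde x_{j+1}\|\le\varepsilon'$.

Hence $U_t$ has a unique critical point $\hat x_t$ in that ball, at distance at most $\varepsilon'$ from $\tilde x_j$. By uniqueness, the definitions agree on overlapping time intervals. Strong convexity and the Lipschitz dependence of $\nabla U_t$ on $t$ make the path $C/\kappa$-Lipschitz.

The points $\tilde x_j$ have bounded empirical fourth moments, so they lie within $C/Q$ of $[-Q,Q]^V$. Also, $\|\tilde x_j-x^0\|^2=\sum_c\nu_c\mathcal E(\gamma_c)+o(1)$. All four statements follow. ∎

## APPENDIX II: PROOF OF THEOREM 2

We may assume that $\kappa\le L$ and $L\varepsilon^2\le\kappa r_0^2/64$. Let $\Lambda$ have endpoints $\pm Q$ and mesh at most $\varepsilon_0$. Take $J\ge L/\varepsilon$ and $\beta_0=|\Lambda|/\varepsilon_0^2$. In this appendix, $C$ depends only on $\kappa$ and $L$.

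Consider one stage, with energy $U$ and center $\hat x$. We show that a chain starting within $2\varepsilon$ of $\hat x$ ends within $\varepsilon$ of it. Put $f=(U-U(\hat x))/n$. In the ball of radius $r_0$,

$$\tfrac\kappa4\|x-\hat x\|^2-C\varepsilon_0^2\le f(x)\le L\|x-\hat x\|^2+C\varepsilon_0^2. \tag{18}$$

A nearest point $\bar x\in\Lambda^V$ to $\hat x$ satisfies $\|\bar x-\hat x\|\le2\varepsilon_0$, so $f(\bar x)\le C\varepsilon_0^2$.

Let $x$ be a state in the ball, and let $\Delta_i\le0$ be the smallest energy change obtainable at voxel $i$. Round $x_i+(\kappa/L)(\bar x_i-x_i)$ at random, without bias, to an adjacent grid value. The Hessian bound and strong convexity give

$$\frac1n\sum_i\Delta_i\le\frac\kappa L\Big(\langle\nabla U(x),\bar x-x\rangle+\frac\kappa2\|\bar x-x\|^2\Big)+L\varepsilon_0^2\le-\frac\kappa Lf(x)+C\varepsilon_0^2 .$$

Since $\Delta e^{-\beta\Delta}\le1/\beta$ for $\Delta>0$, the expected change of $U$ in one update is at most $(-\kappa f(x)/L+C\varepsilon_0^2)/|\Lambda|$. Put $f_*=\kappa\varepsilon^2/16$. If $\varepsilon_0$ is small enough, independently of $Q$, this drift is at most

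$$-c:=-\kappa f_*/(2L|\Lambda|)$$

whenever $f(x)\ge f_*$.

The norm $\|\nabla U\|$ is bounded on $\Lambda^V$. The increments of $U$ are therefore $O(\sqrt n)$ and have conditional second moments $O(1)$. By Doob's inequality, with probability $1-O(1/n)$, their martingale part stays below $f_*n/4$ in absolute value throughout the stage.

On this event, consider the last time at which $f<f_*$, if there is one. Until the chain $(X_k)$ leaves the ball, we obtain

$$f(X_k)\le\max\{f(X_0)-ck/n,\ f_*\}+f_* .$$

By (18), $f(X_0)\le5L\varepsilon^2$, so $f(X_k)\le6L\varepsilon^2<\kappa r_0^2/8$. Each update moves the state by $O(n^{-1/2})$, so (18) excludes an exit from the ball. For large $J$, the stage ends with $f\le2f_*$, and hence within $\varepsilon$ of $\hat x$.

In the first stage, strong convexity is global and $f(X_0)$ is bounded independently of $n$. The same argument then applies to any initial state. Successive centers are at most $\varepsilon$ apart, so induction over the stages completes the proof. ∎

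## APPENDIX III: PROOF OF PROPOSITION 1

Choose $\sigma_1\in(\sigma,\bar\sigma)$. For a nonincreasing function $\gamma:\mathbb R\to[0,\sigma_1^{-2}]$, define the nondecreasing function

$$\mathsf m(z)=\begin{cases}M(\bar\gamma),&z<0,\\ M(\min\{\gamma(z),\bar\gamma\}),&z\ge0.\end{cases}$$

For $a>0$, consider the system

$$s(p)=\sigma_1^2+ae^p+\delta^{-1}(\Pi*\mathsf m)(p),\qquad\gamma=\Pi*(1/s). \tag{19}$$

The associated map on $\gamma$ preserves both the order and the above class of functions. Iterating from zero gives a solution $\gamma^a$. These solutions have a common Lipschitz constant.

We claim that $\gamma^a(0)\ge\bar\gamma$ for some $a>0$. Otherwise, a subsequence converges locally uniformly, as $a\to0$, to a solution of (19) with $a=0$ and $\gamma(0)\le\bar\gamma$. Let $\gamma_+=\gamma(+\infty)\in(0,\bar\gamma]$. The function $s$ increases from $s_-=\sigma_1^2+M(\bar\gamma)/\delta$ to

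$$\sigma_1^2+M(\gamma_+)/\delta=1/\gamma_+ .$$

Since $\Pi$ is even,

$$\int\gamma\,d\mathsf m=\int s^{-1}\,d(\Pi*\mathsf m)=-\delta\ln(\gamma_+s_-).$$

On the other hand, separating the jump of $\mathsf m$ at zero gives

$$\begin{aligned}\int\gamma\,d\mathsf m&=\gamma(0)\big(M(\gamma(0))-M(\bar\gamma)\big)+\int_{\gamma_+}^{\gamma(0)}g\,|M'(g)|\,dg\\&\le\int_{\gamma_+}^{\bar\gamma}g\,|M'(g)|\,dg=\int_{\gamma_+}^{\bar\gamma}M+\gamma_+M(\gamma_+)-\bar\gamma M(\bar\gamma).\end{aligned}$$

Put $u=\bar\gamma s_-$. Substituting $\gamma_+M(\gamma_+)=\delta(1-\sigma_1^2\gamma_+)$ and $\bar\gamma M(\bar\gamma)=\delta(u-\sigma_1^2\bar\gamma)$, we find

$$\mathcal F_{\sigma_1}(\bar\gamma)-\mathcal F_{\sigma_1}(\gamma_+)\ge\delta(u-1-\ln u).$$

Because $\mathcal F'_{\bar\sigma}(\bar\gamma)=0$, we have $u=1-(\bar\sigma^2-\sigma_1^2)\bar\gamma<1$. The right side is therefore positive. The left side equals

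$$\mathcal F_{\bar\sigma}(\bar\gamma)-\mathcal F_{\bar\sigma}(\gamma_+)-\delta(\bar\sigma^2-\sigma_1^2)(\bar\gamma-\gamma_+)\le0 .$$

This contradiction proves the claim.

Fix such an $a$. Then $\gamma^a\ge\bar\gamma$ on $(-\infty,0]$, so $\mathsf m\ge M(\gamma^a)$ everywhere. Replace $\mathsf m$ by $M(\gamma)$ in (19) and iterate from $\gamma^a$. The iterates increase to a nonincreasing solution $\gamma\ge\gamma^a$ of

$$s=\sigma_1^2+ae^p+\delta^{-1}\Pi*M(\gamma),\qquad\gamma=\Pi*(1/s). \tag{20}$$

Both functions are $C^1$, and $\gamma(+\infty)=0$. With $\ell=-d\gamma/dz\geq0$, differentiation gives

$$\ell=\Pi*(ae^ps^{-2})+\delta^{-1}\Pi*\Big(s^{-2}\,\Pi*\big(|M'(\gamma)|\ell\big)\Big). \tag{21}$$

The first term is positive. Hence $\ell>0$, and (20) and (21) give (6) and (7) on the whole line. Translation preserves these inequalities. Restricting $M(\gamma)$ and $|M'(\gamma)|\ell$ to $[0,1]$ only decreases their right sides.

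It remains to set $s_t(p)=s(p+(1-t)z_0-t)$, with $z_0$ so large that $\gamma(z_0)\le1/(2B+2)$, and to translate $\ell$ in the same way. ∎

## APPENDIX IV: PROOF OF THEOREM 4

Put $\bar\rho=\rho+6B^{-1/3}$. Let $\mathcal P$ be the set of laws on $[0,1]^B$ under which the expected number of distinct coordinate values is at most $\bar\rho B$. The number of distinct values is lower semicontinuous, so $\mathcal P$ is compact.

A piece that meets a block either lies inside it or contains one of its at most $6B^{2/3}$ boundary voxels. Hence the empirical law of the blocks of $x^0$ belongs to $\mathcal P$.

*1) A uniform error bound:* Let $X\sim\mu\in\mathcal P$, and let $P$ be the partition of the block into level sets of $X$. Then

$$I(X;Y)=I(P;Y)+I(X;Y|P),\qquad 0\le I(P;Y)\le B\ln B .$$

Given $P$, projecting $Y/\gamma$ onto the corresponding subspace has squared error $|P|/\gamma$ in expectation. Applying (4) also conditionally on $P$, we obtain

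$$\int_g^{g'}M\le2\ln B+\bar\rho\ln(g'/g),\qquad 0<g\le g' .$$

A minimizer $\bar\gamma$ of $\mathcal F_{\bar\sigma}$ satisfies $\bar\gamma\le\bar\sigma^{-2}$. Therefore

$$0\le\mathcal F_{\bar\sigma}(\bar\sigma^{-2})-\mathcal F_{\bar\sigma}(\bar\gamma)\le2\ln B+\delta+(\delta-\bar\rho)\ln(\bar\sigma^2\bar\gamma).$$

Since $M(\bar\gamma)\le1/\bar\gamma$, it follows that

$$M_*(\sigma)\le C_0\sigma^2,\qquad C_0=\exp\frac{2\ln B+\delta}{\delta-\bar\rho}.$$

*2) A finite list:* Let $C_H$ bound $\|H\|$ w.h.p. For each $\mu\in\mathcal P$, Theorem 3 provides an algorithm with error at most $C_0\sigma^2+\varepsilon/8$ and a tolerance $\varepsilon_\mu$. Cover $\mathcal P$ by finitely many open quadratic Wasserstein balls with centers $\mu$ and radii $\frac12\min\{\varepsilon_\mu/C_H,\sqrt{\varepsilon/8}\}$. The centers define our list.

Suppose that the empirical block law of $x^0$ lies in the ball with center $\mu$. Using an optimal coupling, draw blocks $x_j'$ independently given the $x_j^0$. Their empirical law tends to $\mu$. As the numbering is random, $x'$ has block law $\mu$. Moreover, w.h.p.,

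$$\|H(x^0-x')\|\le\varepsilon_\mu,\qquad\|x^0-x'\|^2\le\varepsilon/8 .$$

Thus $d$ is an admissible perturbation of the data of $x'$. Setting aside $o(n)$ rows does not affect the hypotheses of Theorem 3. The corresponding output therefore satisfies $\|x-x^0\|^2\le2C_0\sigma^2+\varepsilon/2$ w.h.p.

*3) Selection:* Given the numbering and an output $x$, the residuals on the rows set aside are independent centered Gaussian variables with bounded variances. By (3), their mean square is

$$\sigma^2+\frac{\|x-x^0\|^2}{(1+2w)\delta}+o(1).$$

The selected output thus has the smallest error in the list, up to $o(1)$. ∎

## APPENDIX V: PROOF OF THEOREM 5

The laws on $\Lambda_0$ form a compact set. By (4), each has $\int_0^\infty M\le2\ln|\Lambda_0|$, and hence $M_*(0)=0$. Use the algorithms designed for zero noise, and treat $\eta$ as a perturbation of norm $o(1)$. Steps 2 and 3 of Appendix IV then give an output with any prescribed positive error. Rounding to $\Lambda_0$ at most doubles its distance to $x^0$.

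For $x\in\Lambda_0^V$, put $v=x-x^0$ and

$$f(x)=\sigma^2\big(U(x)-U(x^0)\big)=|Hv|^2-2v\cdot H^{\mathsf T}\eta+\lambda\sigma^2\big(\Phi(x)-\Phi(x^0)\big).$$

W.h.p., every entry of $H^{\mathsf T}\eta$ is $O(\sigma\sqrt{\ln n})=o(1)$. Changing one voxel changes $\Phi$ by at most 26, and the nonzero entries of $v$ are bounded away from zero. Hence, uniformly in $x$,

$$f(x)=|Hv|^2+o(1)|v|^2. \tag{22}$$

For a fixed $v$ with $|v|=1$, the variable $|Hv|^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights are $O(1/n)$ and sum to $1+o(1)$. Bernstein's inequality and the net argument of [25] give $c_1>0$ such that, w.h.p.,

$$0.9|v|^2\le|Hv|^2\le1.1|v|^2\qquad\text{whenever }|\operatorname{supp}v|\le c_1n. \tag{23}$$

If $x-x^0$ has larger support, the entries of $Hv$ have bounded variances whose sum is of order $n$. At least $c_2n$ of them thus have variance at least $c_2$, for some $c_2>0$. The exponential Markov inequality gives

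$$\mathbb P(|Hv|^2\le c_3n)\le e^n(1+2c_2/c_3)^{-c_2n/2}\le(2|\Lambda_0|)^{-n}$$

for small $c_3>0$. A union bound, together with (22) and (23), proves statement 1.

Now suppose that $|\operatorname{supp}v|\le c_1n$, and let $H_i$ be the $i$th column of $H$. Resetting an incorrect voxel $i$ to its true value lowers $f$ by

$$2v_i(H^{\mathsf T}Hv)_i-v_i^2|H_i|^2+o(1).$$

By (23), these decreases sum to at least $(0.7-o(1))|v|^2\ge f(x)/2$. At zero temperature, one update therefore multiplies $f$ in expectation by at most $1-1/(2n|\Lambda_0|)$.

The value of $f$ never increases, and the support size changes by at most one per update. If the initial error is small enough, (22) and (23) keep the support size below $c_1n$. After $6|\Lambda_0|\,n\ln n$ updates, the conditional expectation of $f$ is $O(n^{-2})$. Since $f$ is bounded away from zero when $x\ne x^0$, statement 2 follows. ∎

## APPENDIX VI: PROOFS OF PROPOSITIONS 2 AND 3

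*Proof of Proposition 2:* Give independent uniform values in $[0,1]$ to the first $k=\lfloor\rho n\rfloor-1$ voxels in raster order, and set the others to zero. The object has at most $\rho n$ pieces.

Condition on the matrix and on the randomness of the estimator. Let $j\le m$ be the rank of the first $k$ columns. The set of objects reconstructed with mean square error at most $\varepsilon$ projects into a $j$-dimensional ball of radius $\sqrt n$. Each fiber lies in a $(k-j)$-dimensional ball of radius $\sqrt{\varepsilon n}$.

A ball of radius $\sqrt n$, in any dimension, has volume at most $e^{\pi n}$, since $\int e^{-\pi|x|^2}dx=1$. The probability of success is therefore at most $e^{2\pi n}\varepsilon^{(k-m)/2}$, which tends to zero for small $\varepsilon$. Some fixed object does no better than this average. ∎

*Proof of Proposition 3:* Index each coordinate from zero. Set to one all voxels whose third coordinate is a multiple of four. Call a voxel *free* if its third coordinate is 1 modulo four and its other two coordinates are even. Give the $n/16$ free voxels arbitrary binary values, and set the remaining voxels to zero. Each such object has $n^{1/3}/2$ pieces.

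No two free voxels are neighbors. As a function of the free values, $\Phi$ is therefore a constant plus a sum $\sum_i\phi_i(x_i)$ of convex functions.

Suppose that the uniquely recovered objects realize every binary pattern on some set of $m+1$ free voxels. Choose a nonzero $v\in\ker H$ supported on this set, with $\max_i|v_i|\le1$. Take a recovered object $x$ that, on this set, equals zero where $v_i>0$ and one elsewhere. Take a recovered object $x'$ with the opposite pattern. Convexity gives

$$\phi_i(|v_i|)+\phi_i(1-|v_i|)\le\phi_i(0)+\phi_i(1).$$

Hence $\Phi(x+v)+\Phi(x'-v)\le\Phi(x)+\Phi(x')$, which contradicts uniqueness.

The recovered family thus shatters no set of size $m+1$. By Sauer's lemma [26], it has at most $\sum_{i\le m}\binom{n/16}{i}$ members. For $\delta'<1/32$, this is an exponentially small fraction of $2^{n/16}$. ∎
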